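\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks[2]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{FedHL Revisited: A Counterexample and a Short Proof of the Corrected Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) with heterogeneous Low-Rank Adaptation (LoRA) sends each client a truncation of the global model. The main theorem on FedHL (Peng et al., 2025) states that adding the client increments to the untruncated model gives an $\mathcal O(1/\sqrt T)$ convergence rate. We show that this theorem is false as stated, so it has no proof at full strength: on a noiseless $2\times2$ quadratic, FedHL stays forever at a non-stationary point. We then prove a corrected theorem for the same recursion, assumptions and learning rate. It gives the published inequality with one factor changed, so that the truncation term no longer decays with $T$ and no longer grows exponentially with the number $K$ of local steps. It also gives the published inequality unchanged for $T\le16^K$, and the exact worst-case error floor. The proof consists of one descent inequality and one triangle-inequality estimate, with no auxiliary trajectory, unrolled recursion or bounded-gradient assumption. The same two estimates yield the claimed rate when the server transmits truncated differences.
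\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) \cite{fedavg} fits one model to data held by many clients. When the model is large, Low-Rank Adaptation (LoRA) \cite{lora} keeps the messages small by training only a low-rank correction to the pre-trained weights. Clients with different resources can afford different ranks, so the server truncates the global correction separately for each of them \cite{hetlora,flexlora}.

Truncation causes two errors. Averaging the returned models loses the part that was cut off, and the clients evaluate their gradients at the wrong point. FedHL, due to Peng et al.\ \cite{fedhl}, removes the first error by adding the client increments to the untruncated model. Its main theorem \cite[Theorem~2]{fedhl} asserts that the second error then contributes only $\mathcal O(1/\sqrt T)$ to the mean squared gradient over $T$ rounds. The argument compares FedHL with a full-rank trajectory, estimates six intermediate terms and unrolls two recursions.

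Our aim is a simpler proof. That aim cannot be met for the statement as printed, because the second error need not decay. We therefore prove the closest true statement, and make three contributions.
\begin{itemize}
\item We disprove \cite[Theorem~2]{fedhl}. Zero initialization, a full-rank client and the adaptive weights of FedHL do not save it (Theorem~\ref{thm:false}).
\item We give a short proof of a corrected bound with a sharp error floor (Theorem~\ref{thm:main}). Only one factor of the published inequality has to change, and for $T\le16^K$ none does (Corollary~\ref{cor:printed}).
\item We obtain the $\mathcal O(1/\sqrt T)$ rate, with no condition on the truncation errors, after changing the server's message but not its rank (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:method} describe the setting. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conclusion} concludes. The proofs follow in Sections~\ref{sec:proofmain}--\ref{sec:proofrate}. Table~\ref{tab:notation} collects the notation.

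\begin{table}[t]
\centering
\caption{Main Notation.}
\label{tab:notation}
\begin{tabular}{@{}cl@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$N,\ K,\ T$ & Numbers of clients, local steps and rounds\\
$p_i,\ r_i$ & Weight and rank of client $i$\\
$W_t,\ W_t^{r_i}$ & Global model and its rank-$r_i$ truncation\\
$X^i_{t,\tau}$ & Model of client $i$ after $\tau$ steps of round $t$\\
$\Delta$ & Initial gap $f(W_0)-f^*$\\
$g$ & Root mean square of $\|\nabla f(W_t)\|$\\
$\delta_i$ & Root mean square of $\|W_t-X^i_{t,0}\|$\\
$\delta$ & Weighted truncation error $\sum_ip_i\delta_i$\\
$s$ & Normalized step $L\eta K=1/\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\label{sec:related}
\subsection{Heterogeneous LoRA in Federated Learning}
HetLoRA \cite{hetlora} reconciles ranks by padding, and FlexLoRA \cite{flexlora} by a truncated singular value decomposition (SVD). Among works after FedHL, SeFoRA \cite{sefora} also aggregates increments. It bounds the gradients with respect to the LoRA factors up to a truncation floor, assuming bounded factors and bounded gradient moments. Wang et al.\ \cite{dualef} let clients keep the truncated part frozen, and bound the gradient along the fixed-rank manifold. Both analyze training of the factors, which neither the proof in \cite{fedhl} nor ours does. Liu \cite{fedlore} gives $2\times2$ quadratics on which a different method, based on local gradient projections, stalls. We know of no earlier refutation of the FedHL theorem.

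\subsection{Gradients at Compressed Models}
Error floors of the kind proved here are known. The closest work is that of Lin et al.\ \cite{dpf}, whose update is the case $N=K=1$ of FedHL with pruning in place of truncation. Zhou et al.\ \cite{zhou} obtain a floor for federated training of masked models, through three preparatory lemmas. Both assume that the stochastic gradients have a uniformly bounded second moment, which \cite{fedhl} does not. Dorfman et al.\ \cite{docofl} show by example that compressing the weights can prevent convergence. Compressing differences instead is the EF21-P mechanism of Gruntkowska et al.\ \cite{ef21p}, which Theorem~\ref{thm:rate} borrows.

\subsection{Analyses of Local SGD}
Our Lemma~\ref{lem:descent} is the standard descent inequality for biased gradients \cite{biased,docofl}. Client drift is commonly bounded by squaring each local step, applying Young's inequality and summing a geometric series \cite{scaffold,reddi}. Wang et al.\ \cite{fednova} instead bound the summed squared drift in terms of itself and rearrange. We use their idea before squaring, in a single norm over the whole run. This is the simplification: truncation, noise, heterogeneity and drift then add up in one linear inequality.

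\section{Preliminaries}
\label{sec:prelim}
\subsection{Low-Rank Adaptation (LoRA)}
LoRA adds a product $BA\in\mathbb R^{d\times k}$ of two thin matrices to a frozen weight matrix. Norms and inner products are Frobenius. Let $m=\min(d,k)$. For $1\le r\le m$, the matrix $W^r$ keeps the $r$ largest terms of an SVD of $W$, with ties broken by a fixed measurable rule. Since $\|W\|^2$ is the sum of the squared singular values,
\begin{equation}
\label{eq:svd}
\|W^r\|\le\|W\|,\qquad \|W-W^r\|\le\sqrt{1-r/m}\,\|W\|.
\end{equation}

\subsection{Federated Learning}
Client $i\in\{1,\dots,N\}$ has a loss $f_i$, a stochastic gradient $\tilde\nabla f_i$ and a weight $p_i\ge0$, with $\sum_ip_i=1$. The objective $f=\sum_ip_if_i$ has infimum $f^*>-\infty$. The initial model $W_0$ is deterministic, and $\Delta=f(W_0)-f^*$.

\section{Federated Learning with Truncated Models}
\label{sec:method}
In round $t=0,\dots,T-1$, each client starts from a truncation and takes steps $\tau=0,\dots,K-1$. The server then adds up the increments:
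\begin{align}
X^i_{t,0}&=W_t^{r_i},\label{eq:init}\\
X^i_{t,\tau+1}&=X^i_{t,\tau}-\eta\tilde\nabla f_i(X^i_{t,\tau}),\label{eq:local}\\
W_{t+1}&=W_t+\sum_ip_i\,(X^i_{t,K}-X^i_{t,0}).\label{eq:server}
\end{align}
This is the recursion analyzed in \cite[Section~VIII]{fedhl}, and it is what we call FedHL. The implementation \cite[Algorithm~1]{fedhl} differs in two ways. It replaces \eqref{eq:local} by steps on the factors $B,A$. It also uses the \emph{adaptive weights}
\begin{equation}
\label{eq:weights}
p_i(t)\propto\frac1{\hat r_i(t)^2+\epsilon},
\end{equation}
where $\hat r_i(t)$ is the truncation error in round $t$ and $\epsilon>0$ is fixed. Our upper bounds concern the analyzed recursion. Our first counterexample applies to both versions.

\section{Convergence Analysis}
\label{sec:analysis}
We work under the three assumptions of \cite{fedhl}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
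\end{assumption}
\begin{assumption}\label{as:noise}
Conditionally on the history before a local step taken at $X$, the noise $\tilde\nabla f_i(X)-\nabla f_i(X)$ has mean zero and second moment at most $\sigma_l^2$.
\end{assumption}
\begin{assumption}\label{as:het}
$\|\nabla f_i(W)-\nabla f(W)\|\le\sigma_g$ for all $i$ and $W$.
\end{assumption}

Throughout, $\eta=1/(LK\sqrt T)$ and $s=L\eta K=1/\sqrt T$. For a random sequence $Y=(Y_t)_{0\le t<T}$ define the $L^2$ norm
\[
\|Y\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\E\|Y_t\|^2\Big)^{1/2}.
\]
With $G_t=\nabla f(W_t)$, put
\[
g=\|G\|_T,\qquad \delta_i=\|W-X^i_{\cdot,0}\|_T,\qquad \delta=\sum_ip_i\delta_i .
\]

To state the published bound, let $\hat r_i\ge\delta_i$ be bounds on the truncation errors,\footnote{The text of \cite{fedhl} defines $\hat r_i(t)=\|W_t-W_t^{r_i}\|^2$, whereas its proof uses $\E\|W_t-W_t^{r_i}\|^2\le\hat r_i^2$. We follow the proof. Theorem~\ref{thm:false} holds under either reading.} and set
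\begin{gather*}
q=N\sum_ip_i^2,\qquad R=N\sum_ip_i^2\hat r_i^2,\\
D_0=4(1+L^2\eta^2)\in[4,8],\qquad \Lambda=(1+1/L)D_0^K .
\end{gather*}
After collecting terms, \cite[Theorem~2]{fedhl} claims that
\begin{equation}
\label{eq:claim}
Cg^2\le\underbrace{\frac{\Lambda}{\sqrt T}\cdot\frac32L^2R}_{\text{Truncation Term}}+\Phi_T,
\end{equation}
where
\begin{align*}
\Phi_T={}&\frac{L\Delta}{\sqrt T}+\Big(\frac72+\frac3L\Big)\frac{q\sigma_l^2}{\sqrt T}
+\frac{3q(\sigma_l^2+6K\sigma_g^2)}{2KT}\\
&+\frac{12(L+1)(D_0^K-1)\,q\sigma_l^2}{LK^2(D_0-1)\,T^{3/2}} .
\end{align*}
The constant $C$ is specified in \cite[Lemma~2]{fedhl} by
\begin{equation}
\label{eq:C}
0<C\le\frac12-\frac{9q}T .
\end{equation}

\begin{thm}[The published bound is false]
\label{thm:false}
The following instances use exact gradients and satisfy Assumptions~\ref{as:smooth}--\ref{as:het} for all $\sigma_l,\sigma_g\ge0$.

\emph{(a)} Take any $N,K,L$ and any weights, with all $r_i=1$ and
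\[
f_i(W)=\tfrac L2\|W-\diag(2,0)\|^2,\qquad W_0=\diag(2,1).
\]
Then every truncation error equals $1$, and $g=L$ for every $T$. The same holds if the clients run gradient descent on the factors.

\emph{(b)} Take $N=2$, $K=L=1$, $(r_1,r_2)=(1,2)$ and
\[
f_i(W)=\tfrac12\|W-\diag(3,1)\|^2,\qquad W_0=0,
\]
with uniform weights or the weights \eqref{eq:weights}. Then $\|W_t-W_t^{r_i}\|\le2$ for all $t$ and $i$, and $\liminf_{T\to\infty}g>0$.

In both cases, for any fixed $C>0$, $\hat r_i$, $\sigma_l$ and $\sigma_g$, inequality \eqref{eq:claim} fails for all large $T$.
\end{thm}

\begin{remark}
The error in \cite{fedhl} lies in the proof of its Lemma~1. Step (c) of the estimate of $T_1$ discards $\frac12\E\|\nabla f(V_{t+1})\|^2$, where $V_{t+1}$ is the result of an untruncated round started at $W_t$. That term need not vanish, and the lemma itself fails. In instance (a),
\[
f(W_{t+1})-f(V_{t+1})=\tfrac L2\big(1-(1-L\eta)^{2K}\big)
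\]
has order $1/\sqrt T$, while the lemma bounds it by $\mathcal O(1/T)$.
\end{remark}

\begin{thm}[Corrected bound]
\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, for $T>18$, FedHL satisfies
\begin{equation}
\label{eq:main}
\Big(1-\frac{18}T\Big)g^2\le3L^2\delta^2+\frac{2L\Delta+7\sigma_l^2}{\sqrt T}+\frac{18\sigma_g^2}T
\end{equation}
and
\begin{equation}
\label{eq:sharp}
\Big(1-\frac2{\sqrt T}\Big)g\le L\delta+\frac{\sqrt{2(L\Delta+\sigma_l^2)}}{T^{1/4}}+\frac{\sigma_g+\sigma_l}{\sqrt T}.
\end{equation}
\end{thm}

\begin{remark}
By \eqref{eq:sharp}, $\limsup g\le L\limsup\delta$ as $T\to\infty$. Instance (a) has $g=L\delta$, so this floor is exact for every $N$, $K$, $L$ and choice of weights. By \eqref{eq:main}, the claimed rate does hold whenever $\delta^2=\mathcal O(1/\sqrt T)$.
\end{remark}

\begin{cor}
\label{cor:printed}
Under Assumptions~\ref{as:smooth}--\ref{as:het} and \eqref{eq:C},
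\begin{equation}
\label{eq:repair}
Cg^2\le\tfrac32L^2R+\Phi_T ,
\end{equation}
which is \eqref{eq:claim} with $\Lambda/\sqrt T$ replaced by $1$. Hence \eqref{eq:claim} holds as printed whenever $\sqrt T\le\Lambda$, and in particular whenever $T\le16^K$.
\end{cor}

\begin{remark}
\label{rem:window}
This range is close to the largest possible. In instance (a), with uniform weights, $\hat r_i=1$ and $\sigma_l=\sigma_g=0$, claim \eqref{eq:claim} reads
\[
2C\sqrt T\le3\Lambda+1 .
\]
For the largest admissible constant, $2C=1-18/T$, it therefore fails once $\sqrt T$ exceeds about $3\Lambda$. For example, $L=K=1$ and $T=900$ give $29.4$ on the left and less than $25.1$ on the right. We do not decide \eqref{eq:claim} between the two thresholds.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} cannot extend to steps on the factors. Take one client of rank one, $f(W)=\frac12\|W-\diag(2,1)\|^2$ and $W_0=\diag(2,0)$. Both factor gradients vanish, so $\delta=0$ and $g=1$. This example is used in \cite[Section~5.1]{dualef} to motivate a different measure of stationarity.
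\end{remark}

To remove the floor, replace \eqref{eq:init} by the EF21-P rule \cite{ef21p}:
\begin{equation}
\label{eq:ef}
X^i_{0,0}=W_0,\quad X^i_{t,0}=X^i_{t-1,0}+(W_t-X^i_{t-1,0})^{r_i}.
\end{equation}
The message to client $i$ still has rank at most $r_i$. The price is that clients must know $W_0$, and both sides must store the dense matrix $X^i_{t-1,0}$.

\begin{thm}[Recovering the rate]
\label{thm:rate}
Let $\rho=\sqrt{1-\min_ir_i/m}$ and $\kappa=1/(1-\rho)$. Under Assumptions~\ref{as:smooth}--\ref{as:het}, for $T\ge16\kappa^2$, the recursion \eqref{eq:ef}, \eqref{eq:local}, \eqref{eq:server} satisfies
\[
g^2\le\frac{3(L\Delta+\sigma_l^2)}{\sqrt T}+\frac{8\kappa^2(\sigma_g^2+\sigma_l^2)}T .
\]
\end{thm}

\section{Conclusion}
\label{sec:conclusion}
Aggregating around the untruncated model does not make FedHL converge to a stationary point. In the worst case, the limiting root mean square gradient equals $L$ times the weighted truncation error. Apart from this floor, every term of the published bound is valid and follows from two short estimates. For the recursion analyzed here, sending truncated differences removes the floor.

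\section{Proof of the Corrected Convergence Bound}
\label{sec:proofmain}
Split the server's direction into its gradient and noise parts:
\begin{align*}
H_t&=\frac1K\sum_{i,\tau}p_i\nabla f_i(X^i_{t,\tau}),\\
Z_t&=\frac1K\sum_{i,\tau}p_i\big[\tilde\nabla f_i(X^i_{t,\tau})-\nabla f_i(X^i_{t,\tau})\big].
\end{align*}
Then $W_{t+1}=W_t-\frac sL(H_t+Z_t)$. Let $e=\|H-G\|_T$ be the bias. The gradients grow at most linearly, so by \eqref{eq:svd}, Assumption~\ref{as:noise} and induction, all iterates are square integrable. All quantities below are therefore finite.

We bound $g$ in terms of $e$, and then $e$ in terms of $g$. Both lemmas hold for $T\ge4$, and neither uses the particular starting points \eqref{eq:init}.

\begin{lem}
\label{lem:descent}
$g^2\le e^2+2s(L\Delta+\sigma_l^2)$.
\end{lem}
\begin{proof}
Assumption~\ref{as:noise} gives $\E\langle G_t,Z_t\rangle=0$ and, by convexity, $\E\|Z_t\|^2\le\sigma_l^2$. Hence
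\begin{align*}
\frac{2L}s\,&\E\big[f(W_{t+1})-f(W_t)\big]\\
&\overset{(a)}\le\E\big[-2\langle G_t,H_t\rangle+s\|H_t+Z_t\|^2\big]\\
&\overset{(b)}\le\E\big[-2\langle G_t,H_t\rangle+\|H_t\|^2\big]+2s\sigma_l^2\\
&=\E\|H_t-G_t\|^2-\E\|G_t\|^2+2s\sigma_l^2 .
\end{align*}
Step (a) is the $L$-smoothness of $f$. Step (b) uses $\|H_t+Z_t\|^2\le2\|H_t\|^2+2\|Z_t\|^2$ and $2s\le1$. Now average over $t$. The left side telescopes, and its average is at least $-2L\Delta/(sT)=-2sL\Delta$.
\end{proof}

\begin{lem}
\label{lem:bias}
$(1-s)e\le L\delta+s(g+\sigma_g+\sigma_l)$.
\end{lem}
\begin{proof}
Let $u_i=L\max_{\tau<K}\|X^i_{\cdot,\tau}-W\|_T$. For $\tau<K$, consecutive members of the list
\[
\tilde\nabla f_i(X^i_{t,\tau}),\quad \nabla f_i(X^i_{t,\tau}),\quad \nabla f_i(W_t),\quad G_t,\quad 0
\]
differ in $\|\cdot\|_T$ by at most $\sigma_l$, $u_i$, $\sigma_g$ and $g$, respectively. So each local step has norm at most $\eta(\sigma_l+u_i+\sigma_g+g)$. Client $i$ starts at distance $\delta_i$ from $W$ and takes at most $K$ steps. Since $L\eta K=s$,
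\[
u_i\le L\delta_i+s(\sigma_l+u_i+\sigma_g+g).
\]
Move $su_i$ to the left and average with the weights $p_i$. The claim follows because $G_t=\sum_ip_i\nabla f_i(W_t)$ gives $e\le\sum_ip_iu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $s<1/4$, so $(1-s)^2\ge\frac12=\frac13+3\cdot\frac1{18}$. The Cauchy--Schwarz inequality, applied to the four terms in Lemma~\ref{lem:bias}, gives
\[
e^2\le3L^2\delta^2+18s^2(g^2+\sigma_g^2+\sigma_l^2).
\]
Inserting this in Lemma~\ref{lem:descent} and using $2s+18s^2\le7s$ proves \eqref{eq:main}.

Lemma~\ref{lem:descent} also gives $g\le e+\sqrt{2s(L\Delta+\sigma_l^2)}$. Multiplying by $1-s$ and applying Lemma~\ref{lem:bias} proves \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
By Cauchy--Schwarz, $q\ge1$ and $\delta^2\le R$. So \eqref{eq:C} forces $T>18$ and $2C\le1-18/T$. Halving \eqref{eq:main} gives
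\[
Cg^2\le\frac32L^2R+\frac{L\Delta}{\sqrt T}+\frac{7\sigma_l^2}{2\sqrt T}+\frac{9\sigma_g^2}T .
\]
The last three terms are at most the first three terms of $\Phi_T$, which proves \eqref{eq:repair}. Finally, $\Lambda\ge4^K$.
\end{proof}

\section{Proof That the Published Bound Fails}
\label{sec:prooffalse}
\begin{proof}[Proof of Theorem~\ref{thm:false}]
(a) The rank-one truncation of $W_0$ is $\diag(2,0)$, where every $\nabla f_i$ vanishes. By the chain rule, the factor gradients vanish too. No client moves, so $W_t=W_0$ and $\nabla f(W_t)=\diag(0,L)$ for all $t$.

(b) Put $c=1/2$ for uniform weights and $c=\epsilon/(16+2\epsilon)$ for the weights \eqref{eq:weights}. We show by induction that
\[
W_t=\diag(a_t,b_t),\qquad 0\le b_t\le\tfrac23a_t\le2 .
\]
This holds at $t=0$. If it holds at $t$, the clients receive $\diag(a_t,0)$ and $W_t$. Thus $\hat r_1(t)^2\le16$ under either reading, and $\hat r_2(t)=0$. It follows that $\frac12\le p_2(t)\le1-c$. The update is diagonal, with
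\[
a_{t+1}=(1-s)a_t+3s,\qquad b_{t+1}=b_t+s\big(1-p_2(t)b_t\big).
\]
Therefore $a_{t+1}\le3$ and
\[
0\le b_{t+1}\le(1-s)b_t+s(1+b_t/2)\le\tfrac23a_{t+1},
\]
which completes the induction.

Let $\bar b=\frac1T\sum_{t<T}b_t$. Summing the updates of $b_t$ gives
\[
2\ge b_T\ge sT\big(1-(1-c)\bar b\big).
\]
Since $\|\nabla f(W_t)\|\ge b_t-1$ and $sT=1/s$,
\[
g\ge\bar b-1\ge\frac{c-2s}{1-c}\longrightarrow\frac c{1-c}>0 .
\]

In both instances the right side of \eqref{eq:claim} tends to $0$, because $\Lambda\le(1+1/L)8^K$. The left side stays bounded away from $0$.
\end{proof}

\begin{remark}
The companion bound \cite[Theorem~1]{fedhl}, for plain averaging $W_{t+1}=\sum_ip_iX^i_{t,K}$, also needs correction. Take $N=K=L=r_1=1$, exact gradients, $f(W)=\frac12\|W-\diag(2,1)\|^2$ and $W_0=\diag(2,0)$. Then $W_t=\diag(2,s)$ for $t\ge1$, so $g\ge1-s$ and one may take $\hat r_1=s$. The published bound is $\mathcal O(\sqrt T\hat r_1^2+1/\sqrt T)$, which tends to $0$.

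Our proof supplies the correction. Plain averaging adds $\frac Ls\sum_ip_i(W_t-X^i_{t,0})$ to $H_t$, and hence at most $L\delta/s$ to $e$. Lemma~\ref{lem:descent} is unchanged, and Lemma~\ref{lem:bias} holds with $\delta/s$ in place of $\delta$. So Theorem~\ref{thm:main} holds for plain averaging with $\sqrt T\delta$ in place of $\delta$.
\end{remark}

\section{Proof of Theorem~\ref{thm:rate}}
\label{sec:proofrate}
\begin{proof}
Let $E^i_t=W_t-X^i_{t,0}$, so that $E^i_0=0$. For $t\ge1$, \eqref{eq:ef} and \eqref{eq:svd} give
\[
\|E^i_t\|\le\rho\,\|E^i_{t-1}+W_t-W_{t-1}\| .
\]
The iterates are square integrable as before, and $\|H+Z\|_T\le e+g+\sigma_l$. Taking norms gives $L\delta_i\le\rho L\delta_i+\rho s(e+g+\sigma_l)$, and hence
\[
L\delta\le(\kappa-1)s(e+g+\sigma_l).
\]
Lemma~\ref{lem:bias} now yields $e\le\kappa s(e+g+\sigma_g+\sigma_l)$. Since $\kappa s\le1/4$, we have $e\le\frac43\kappa s(g+\sigma_g+\sigma_l)$, so
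\[
e^2\le\tfrac13g^2+\tfrac{16}3\kappa^2s^2(\sigma_g^2+\sigma_l^2).
\]
Inserting this in Lemma~\ref{lem:descent} and solving for $g^2$ proves the theorem.
\end{proof}

\end{document}
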